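# A Short Proof of the Characterization of Functional Observer Orders from Darouach to Luenberger

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernando characterized the orders at which a linear time-invariant system admits a reduced functional observer with freely assignable poles, the augmented functional being fixed before the poles are chosen. At each order, existence is equivalent to a rank test and a matrix-pencil test on a nullspace basis. Under functional observability, the feasible orders lie between the sum $q_0$ of the functional observability indices and $n_0-p$, and the latter order is always feasible. Here $n_0$ is the rank of the observability matrix and $p$ is the number of independent outputs. This paper gives a shorter, self-contained proof. Both tests are obtained by substitution into one elementary rank identity, which also shows that the pencil test does not depend on the algebraic observer condition. The index bound, which the existing proofs import from a companion paper, follows by counting the rows retained in two scans of the same list.

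## I. Introduction

An observer that is asked for only a few linear functions of the state can often be much smaller than a state observer [1]. Its least order has been studied through realization theory [2], cover problems [3] and observability subspaces [4]. Darouach [5] gave rank conditions for an observer whose order equals the number of functionals. Fernando, Trinh and Jennings [6] applied such conditions to augmented functionals.

Take the system
$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,
$$
with $n$ states, $p$ independent outputs and $r$ functionals independent modulo the outputs. Let $n_0$ be the rank of the observability matrix. Fernando [7] characterized every order at which some augmentation of $L$ admits an observer with freely assignable poles. For a functionally observable system, the least such order satisfies
$$
r\le q_0\le\nu_{\min}\le n_0-p .
$$

A revised version [8] shortens the proofs of [7], and it is the shortest treatment known to us. It also shows that the feasible orders can have gaps, and it adds a recursion for $\nu_{\min}$ that is not treated here. Both versions derive the algebraic and spectral tests by separate arguments, the second using the first. Both take the minimality of $q_0$ from the companion paper [9].

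The present paper reproves the fixed-order and all-order theorems, together with the results that support them [7, Theorems 2–9]. The statements are Fernando's, and the contribution lies in the proofs. First, the two tests come from three substitutions into a single identity, itself an instance of the classical rank formulas for partitioned matrices [10]. Second, the minimality of $q_0$ is proved in full by a row count and Horner's rule. Third, the no-gap property is proved without keeping track of the observable row space. No result of [7]–[9] is assumed. Section VII identifies the steps that are adapted from those papers.

## II. Notation and Problem Formulation

### A. Notation

We write $\operatorname{row}(F,G,\dots)$ for the span of the rows of $F,G,\dots$. A *basis matrix* of a space of column vectors is a matrix whose columns form a basis of that space. For the zero space it has no columns, and the $0\times0$ determinant is $1$. Real spaces are complexified whenever a complex $\lambda$ occurs.

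A row space $\mathcal T$ is *invariant* if $\mathcal TA\subseteq\mathcal T$. Put
$$
\mathcal O=\operatorname{row}(C,CA,\dots,CA^{n-1}),\qquad n_0=\dim\mathcal O .
$$
By the Cayley–Hamilton theorem, $\mathcal O$ is the smallest invariant space containing $\operatorname{row}C$. We fix basis matrices
$$
V\ \text{ of }\ \ker\begin{pmatrix}CA\\C\end{pmatrix},\qquad
K_L\ \text{ of }\ \ker\begin{pmatrix}C\\L\end{pmatrix}.
$$
For a matrix $Z$ with $n$ rows, $R_Z$ is a basis matrix of $\ker(CAZ)$.

### B. Problem Formulation

The matrices $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$ and $L\in\mathbb R^{r\times n}$ are given, and the $p+r$ rows of $C$ and $L$ are independent. The triple $(A,C,L)$ is *functionally observable* if every row of every $LA^k$ lies in $\mathcal O$. Since $\mathcal O$ is invariant, this amounts to $\operatorname{row}L\subseteq\mathcal O$.

A *realization of order $q$* is a matrix $\mathcal L\in\mathbb R^{q\times n}$ with
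$$
\operatorname{row}L\subseteq\operatorname{row}(C,\mathcal L),\qquad
\operatorname{rank}\begin{pmatrix}C\\ \mathcal L\end{pmatrix}=p+q .
$$
Necessarily $r\le q\le n-p$. An estimate of $\mathcal Lx$, together with $y$, gives an estimate of $z$.

An observer for $\mathcal Lx$ has dynamics $\dot w=Nw+Jy+Hu$ and estimate $w+Ey$. Its error obeys $\dot e=Ne$ when $H=(\mathcal L-EC)B$ and
$$
\mathcal LA=N\mathcal L+E\,CA+KC,\qquad K=J-NE. \tag{1}
$$
The two conditions governing (1) are the algebraic condition
$$
\operatorname{rank}\begin{pmatrix}\mathcal LA\\ \mathcal L\\ CA\\ C\end{pmatrix}
=\operatorname{rank}\begin{pmatrix}\mathcal L\\ CA\\ C\end{pmatrix} \tag{A}
$$
and the spectral condition
$$
\operatorname{rank}\begin{pmatrix}\mathcal L(\lambda I-A)\\ CA\\ C\end{pmatrix}
=\operatorname{rank}\begin{pmatrix}\mathcal L\\ CA\\ C\end{pmatrix},\qquad\lambda\in\Omega_S. \tag{S}
$$
For fixed $\mathcal L$, equation (1) can be solved with any prescribed self-conjugate spectrum of $N$ if and only if (A) and (S) hold with $\Omega_S=\mathbb C$. It can be solved with $N$ Hurwitz if and only if they hold with $\Omega_S=\{\operatorname{Re}\lambda\ge0\}$. These facts are from [5], [6], and Remark 2 includes a proof.

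Following [7], we say that an *order-$q$ functional observer exists* if some realization of order $q$ satisfies (A) and (S). For $\Omega_S=\mathbb C$, the set of these orders is $\Sigma_{FO}(L)$, and its least element, when it is nonempty, is $\nu_{\min}$.

We often use (A) in the equivalent form
$$
\operatorname{row}(\mathcal LA)\subseteq\operatorname{row}(\mathcal L,CA,C). \tag{2}
$$

## III. Algebraically Admissible Observer Orders

### A. The Lower Endpoint

Scan the list of rows
$$
C_1,\dots,C_p,\ L_1,\dots,L_r,\quad C_1A,\dots,C_pA,\ L_1A,\dots,L_rA,\quad C_1A^2,\ \dots
$$
Reject a row if it is a combination of its predecessors, and retain it otherwise. Multiplying a dependence relation by $A$ shows that if $L_jA^k$ is rejected, so is $L_jA^{k+1}$. Hence there is an integer $\eta_j\ge1$ such that $L_jA^k$ is retained exactly for $k<\eta_j$. The $\eta_j$ are the *functional observability indices* of [9], and
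$$
q_0=\sum_{j=1}^r\eta_j
$$
is the number of retained rows of the form $L_jA^k$.

**Theorem 1 (Algebraic minimum).** *The least order of a realization satisfying (A) is $q_0$.*

*Proof. Lower bound.* Let $\mathcal L$ be any matrix with $q$ rows, independent or not, that satisfies (2) and $\operatorname{row}L\subseteq\operatorname{row}(C,\mathcal L)$. Induction on $k$ gives
$$
L_jA^k\in\operatorname{row}(\mathcal L,C,CA,\dots,CA^k).
$$
Put the rows of $\mathcal L$ at the head of the list and scan again. Every row rejected before is still rejected, and now every $L_jA^k$ is rejected too. Thus $q_0$ retained rows are lost and at most $q$ are gained. The number of retained rows is the dimension of the span of the list, which has not decreased. Hence $q\ge q_0$.

*Attainment.* For each $j$, the rejection of $L_jA^{\eta_j}$ gives a relation
$$
c_0A^{\eta_j}+c_1A^{\eta_j-1}+\dots+c_{\eta_j}=0
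$$
with all $c_t\in\operatorname{row}(C,L)$ and $c_0-L_j\in\operatorname{row}(C,L_1,\dots,L_{j-1})$. Evaluate the left side by Horner's rule:
$$
\ell_0=c_0,\qquad \ell_{t+1}=\ell_tA+c_{t+1},\qquad \ell_{\eta_j}=0 .
$$
Let $\mathcal L$ consist of the rows $\ell_0,\dots,\ell_{\eta_j-1}$ for all $j$, which makes $q_0$ rows in total.

Modulo $\operatorname{row}C$, the $r$ rows $\ell_0$ are unit triangular combinations of $L_1,\dots,L_r$. So $\operatorname{row}L\subseteq\operatorname{row}(C,\mathcal L)$. Consequently
$$
\ell_tA=\ell_{t+1}-c_{t+1}\in\operatorname{row}(C,\mathcal L),
$$
which gives (2). The rows of $\mathcal L$ are independent modulo $\operatorname{row}C$, since deleting a redundant one would contradict the lower bound. ∎

### B. No-Gap Property

**Theorem 2 (No gaps for condition (A)).** *For every $q$ with $q_0\le q\le n_0-p$, some realization of order $q$ satisfies (A).*

*Proof.* By Theorem 1, it suffices to add one row to a realization $\mathcal L$ of order $q<n_0-p$ that satisfies (A). Put $\mathcal T=\operatorname{row}(\mathcal L,CA,C)$.

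If $\mathcal T=\operatorname{row}(C,\mathcal L)$, then $\mathcal T$ is invariant by (2). It then contains $\mathcal O$, contrary to $p+q<n_0$. So $\dim\mathcal T>p+q$.

The space $\{v\in\mathbb R^{1\times n}:vA\in\mathcal T\}$ has dimension at least $\dim\mathcal T$. It therefore contains a row $v\notin\operatorname{row}(C,\mathcal L)$. Appending $v$ to $\mathcal L$ raises the order by one and preserves (2). ∎

## IV. Nullspace Characterization of Conditions (A) and (S)

The following identity turns ranks of stacked rows into ranks of adjoined columns.

**Lemma 1 (Rank identity).** *Let $X$ and $Y$ have $n$ columns, and let $Z$ and $U$ be basis matrices of $\ker X$ and $\ker Y$. For every $M\in\mathbb C^{n\times n}$,*
$$
\operatorname{rank}\begin{pmatrix}XM\\Y\end{pmatrix}-\operatorname{rank}Y
=\operatorname{rank}(XMU)
=\operatorname{rank}\begin{pmatrix}MU&Z\end{pmatrix}-\operatorname{rank}Z. \tag{3}
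$$

*Proof.* Apply rank–nullity twice. The restriction of $XM$ to $\operatorname{im}U$, a space of dimension $n-\operatorname{rank}Y$, has kernel $\ker\binom{XM}{Y}$. The restriction of $X$ to $\operatorname{im}\begin{pmatrix}MU&Z\end{pmatrix}$ has kernel $\operatorname{im}Z$. Both restrictions have image $\operatorname{im}(XMU)$. ∎

**Theorem 3 (Nullspace form of (A) and (S)).** *Let $\mathcal L$ be a realization of order $q$, let $d=n-p-q$, and let $Z$ be a basis matrix of $\ker\binom{C}{\mathcal L}$. Then (A) is equivalent to*
$$
\operatorname{rank}\begin{pmatrix}Z&AZR_Z\end{pmatrix}=d, \tag{A$'$}
$$
*and (S) is equivalent to*
$$
\operatorname{rank}\begin{pmatrix}(\lambda I-A)V&Z\end{pmatrix}
=\operatorname{rank}\begin{pmatrix}V&Z\end{pmatrix},\qquad\lambda\in\Omega_S. \tag{S$'$}
$$

*Proof.* Use Lemma 1 with $X=\binom{C}{\mathcal L}$.

Take $M=A$ and $Y=\binom{X}{CA}$, whose nullspace has the basis matrix $U=ZR_Z$. The left member of (3) is then the difference of the two sides of (A). The right member is the difference of the two sides of (A′).

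Next take $Y=\binom{CA}{C}$ and $U=V$, with $M=\lambda I-A$ or $M=I$. In either case the rows of $CM$ lie in $\operatorname{row}Y$, so (3) reads
$$
\operatorname{rank}\begin{pmatrix}\mathcal LM\\CA\\C\end{pmatrix}-\operatorname{rank}Y
=\operatorname{rank}(\mathcal LMV)
=\operatorname{rank}\begin{pmatrix}MV&Z\end{pmatrix}-d. \tag{4}
$$
Thus each side of (S) differs from the corresponding side of (S′) by the same number, $\operatorname{rank}Y-d$. ∎

**Remark 1.** The equivalence of (S) and (S′) holds at each $\lambda$ separately. It does not require (A), which is a hypothesis of Theorem 4 in both [7] and [8].

## V. Fixed- and All-Order Characterization

### A. Fixed-Order Characterization

Subsections A and B allow either choice of $\Omega_S$ and do not assume functional observability.

**Theorem 4 (Existence at a fixed order).** *Let $r\le q\le n-p$ and $d=n-p-q$. An order-$q$ functional observer exists if and only if some $Z\in\mathbb R^{n\times d}$ of rank $d$ satisfies*
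$$
CZ=0,\qquad LZ=0, \tag{5}
$$
*together with (A′) and (S′).*

*Proof.* If $\mathcal L$ is a realization of order $q$, then a basis matrix $Z$ of $\ker\binom{C}{\mathcal L}$ has $d$ columns and satisfies (5).

Every $Z\in\mathbb R^{n\times d}$ of rank $d$ satisfying (5) arises in this way. Its left nullspace has dimension $p+q$ and contains the rows of $C$ and $L$. So we may take for $\mathcal L$ any $q$ rows that complete those of $C$ to a basis of this space. Now apply Theorem 3. ∎

### B. Matrix Parameterization at a Prescribed Order

Put $m_L=n-p-r$. For a $d$-element set $\mathcal I\subseteq\{1,\dots,m_L\}$ and $\Theta\in\mathbb R^{(m_L-d)\times d}$, let $W_{\mathcal I}(\Theta)$ be the $m_L\times d$ matrix whose rows indexed by $\mathcal I$ form $I_d$ and whose other rows form $\Theta$. The *chart matrices* are
$$
Z_{\mathcal I}(\Theta)=K_LW_{\mathcal I}(\Theta).
$$

**Theorem 5 (Charts and the polynomial test).** *Let $r\le q\le n-p$ and $d=n-p-q$. An order-$q$ functional observer exists if and only if some chart matrix $Z=Z_{\mathcal I}(\Theta)$ satisfies (A′) and (S′).*

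*For a chart matrix satisfying (A′), put*
$$
P(\lambda)=\begin{pmatrix}(\lambda I-A)V&Z\end{pmatrix},\qquad h=\operatorname{rank}\begin{pmatrix}V&Z\end{pmatrix}.
$$
*Then $\operatorname{rank}P(\lambda)\le h$ for all $\lambda\in\mathbb C$, with equality at all but finitely many points. Condition (S′) holds if and only if the greatest common divisor $g$ of the $h\times h$ minors of $P$ has no zero in $\Omega_S$. For $\Omega_S=\mathbb C$, this means that $g$ is a nonzero constant.*

*Proof.* The rank-$d$ solutions of (5) are the matrices $K_LW$ with $W\in\mathbb R^{m_L\times d}$ of rank $d$. Multiplying on the right by the inverse of a nonsingular $d\times d$ submatrix of $W$ produces a chart matrix with the same column space. Since (A′) and (S′) depend only on that space, Theorem 4 gives the first assertion.

Let $Z$ satisfy (A′), and let $\mathcal L$ be a corresponding realization. By Theorem 3 and (2), equation (1) has a solution. Multiplying it by $V$ gives $\mathcal LAV=N\mathcal LV$, so (4) becomes
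$$
\operatorname{rank}P(\lambda)=d+\operatorname{rank}\big((\lambda I-N)\mathcal LV\big),\qquad
h=d+\operatorname{rank}(\mathcal LV). \tag{6}
$$
Hence $\operatorname{rank}P(\lambda)\le h$, with equality outside the spectrum of $N$. The rank is less than $h$ exactly at the common zeros of the $h\times h$ minors, which are the zeros of $g$. ∎

**Remark 2 (Observer construction).** The same computation proves the criterion quoted in Section II. Equation (1) is solvable exactly when (2) holds. Since $E$ and $K$ are free, the matrices $N$ that occur are the solutions of $N\mathcal LV=\mathcal LAV$. If $N_0$ is one solution and $\ker\Psi=\operatorname{im}(\mathcal LV)$, they are the matrices $N_0+F\Psi$.

By (6), the spectral condition holds at $\lambda$ exactly when $\ker\Psi$ contains no eigenvector of $N_0$ for $\lambda$. By the classical eigenvector test and pole-placement theorem [11], the spectrum of $N_0+F\Psi$ is freely assignable if and only if this holds for all $\lambda\in\mathbb C$. It can be made stable if and only if this holds for $\operatorname{Re}\lambda\ge0$.

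### C. All-Order Characterization

From now on $\Omega_S=\mathbb C$. For $0\le k\le n_0-p-q_0$, put
$$
q_k=q_0+k,\qquad d_k=n-p-q_k .
$$
Let $\mathfrak Z^{AS}_{d_k}(L)$ be the set of $n\times d_k$ matrices of rank $d_k$ that satisfy (5), (A′) and (S′).

**Theorem 6 (All orders).** *The set $\Sigma_{FO}(L)$ is nonempty if and only if $(A,C,L)$ is functionally observable. In that case*
$$
n_0-p\in\Sigma_{FO}(L)\subseteq\{q_0,\dots,n_0-p\},
$$
*and*
$$
\Sigma_{FO}(L)=\{q_k:\mathfrak Z^{AS}_{d_k}(L)\ne\varnothing\},\qquad
\nu_{\min}=q_0+\min\{k:\mathfrak Z^{AS}_{d_k}(L)\ne\varnothing\}. \tag{7}
$$
*Moreover, $q_k\in\Sigma_{FO}(L)$ if and only if some chart matrix with $d_k$ columns satisfies (A′) and (S′).*

*Proof.* For a realization $\mathcal L$, let $\mathcal S_\lambda$ and $\mathcal T$ be the row spaces of the left and right matrices in (S). Under (A), inclusion (2) gives $\mathcal S_\lambda\subseteq\mathcal T$, so (S) says that $\mathcal S_\lambda=\mathcal T$ for every $\lambda$.

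Suppose the triple is functionally observable, and choose $\mathcal L$ to complete the rows of $C$ to a basis of $\mathcal O$. This is a realization of order $n_0-p$, with $\mathcal T=\mathcal O$. It satisfies (A) because $\mathcal O$ is invariant. The space $\mathcal S_\lambda\subseteq\mathcal O$ contains $\mathcal O(\lambda I-A)$, so it is invariant under $\lambda I-A$ and hence under $A$. It also contains $\operatorname{row}C$, and therefore equals $\mathcal O$. Thus $n_0-p\in\Sigma_{FO}(L)$.

Conversely, let a realization $\mathcal L$ of order $q$ satisfy (A) and (S). By (2), the space $\mathcal Y=\operatorname{row}\mathcal L+\mathcal O$ is invariant. Adding $\mathcal O$ to both sides of $\mathcal S_\lambda=\mathcal T$ gives
$$
\mathcal Y(\lambda I-A)+\mathcal O=\mathcal Y\qquad\text{for all }\lambda\in\mathbb C .
$$
So the map induced by $A$ on $\mathcal Y/\mathcal O$ has no complex eigenvalue, which forces $\mathcal Y=\mathcal O$. Hence
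$$
\operatorname{row}L\subseteq\operatorname{row}(C,\mathcal L)\subseteq\mathcal O .
$$
The triple is therefore functionally observable, and $q\le n_0-p$. Theorem 1 gives $q\ge q_0$.

Theorems 4 and 5, applied at each $q_k$, now give (7) and the last assertion. ∎

If $q_0=r$, the lower endpoint is the Darouach order. If $(A,C)$ is observable, the upper endpoint is the Luenberger order $n-p$.

## VI. Illustrative Example

The following system can be checked by hand. It consists of two integrator chains, with $n=6$ and
$$
Ae_2=e_1,\quad Ae_3=e_2,\quad Ae_4=e_3,\quad Ae_6=e_5,\quad Ae_1=Ae_5=0 .
$$
Let
$$
C=\begin{pmatrix}e_1^T\\e_5^T\end{pmatrix},\qquad L=e_3^T .
$$
The scan retains $C$, $L$, $CA$ and $LA$, and these six rows form a basis. Hence $q_0=\eta_1=2$. The pair $(A,C)$ is observable, so $n_0-p=4$. We may take $V=(e_3\ \ e_4)$ and $K_L=(e_2\ \ e_4\ \ e_6)$.

At $q=2$, the space $\operatorname{im}Z$ is a plane in $\operatorname{im}K_L$. If it contains $e_4$, then (A′) fails, because $CAe_4=0$ and $Ae_4=e_3\notin\operatorname{im}Z$. Otherwise we may take
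$$
Z=\begin{pmatrix}e_2+\theta_1e_4&e_6+\theta_2e_4\end{pmatrix}.
$$
Then $CAZ=I_2$, so (A′) holds, and $h=4$. The only nonzero $4\times4$ minor of $P$ is $\lambda^2+\theta_1$. It has a complex root for every $\theta_1$, so order $2$ is infeasible.

At $q=3$, take $Z=e_6$. Then $CAZ\ne0$, so (A′) holds, and $h=3$. Rows $2$, $3$ and $6$ of $P$ give the minor $1$, so order $3$ is feasible. Theorem 6 supplies order $4$. Therefore
$$
\Sigma_{FO}(L)=\{3,4\},\qquad r=1<q_0=2<\nu_{\min}=3<n_0-p=4 .
$$

## VII. Discussion and Conclusion

### A. Discussion

The fixed-order theorem rests on Lemma 1 alone. In [7] and [8], condition (A) is first translated by an argument about vectors. Two solution spaces are then attached to (S), condition (A) is used to show that one contains the other, and their dimensions are compared. That last comparison contains a form of the second equality in (3). Using both equalities removes the solution spaces, the inclusion between them and the separate treatment of (A).

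The all-order theorem also needs the bound $q\ge q_0$, for which [7] and [8] refer to [9, Theorem 2]. The proof of Theorem 1 starts from the same inclusion for $L_jA^k$ as that proof. It replaces the change of variables and the independence argument for coefficient rows by one count.

The Horner rows in Theorem 1 are a variant of the rows constructed in [9]. Here each chain starts at the leading coefficient $c_0$ instead of $L_j$ and keeps its constant terms. Condition (A) can then be read from the recursion, without the two-stage verification of [9, Theorem 1].

The remaining steps are closer to their predecessors. Theorem 2 uses the dimension count of [7, Theorem 1], carried out in the whole row space so that no rows have to be confined to $\mathcal O$. The eigenvalue argument in Theorem 6 is the row form of [8, Lemma 1]. The charts are the standard Grassmannian charts used in [7], and Remark 2 follows [5] and [8, Remark 3].

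### B. Conclusion

For reduced observers whose augmented functional is fixed before pole assignment, the fixed-order and all-order characterizations of [7] have been proved from first principles. One rank identity gives both tests at every order, a row count gives the lower endpoint $q_0$, and the minimality of $\mathcal O$ among invariant spaces containing $\operatorname{row}C$ gives feasibility at $n_0-p$ under functional observability.
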